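# A Short Proof of Exact Recovery by the Geometric Median Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Zhang and Lerman (2014), which gives deterministic conditions under which a convex M-estimator recovers a subspace exactly in the presence of outliers. We prove it by a direct comparison. From any feasible matrix we build an explicit feasible matrix that vanishes on the subspace, and we show that its cost is strictly smaller unless the first matrix already vanishes there. The proof needs no derivatives, optimality conditions or spectral decompositions. It works under a weaker assumption than the original one, and this assumption is optimal in terms of the three statistics it involves. The same comparison shows that the subspace error is at most linear in the noise level and in the regularization parameter.

## 1. Introduction

Principal component analysis fits a subspace to data by least squares, so a few outliers can ruin the fit. A common remedy is to sum the distances to the subspace without squaring them, but the resulting problem is not convex. The Geometric Median Subspace (GMS) estimator of Zhang and Lerman (2014) is a convex relaxation of this problem. For a finite data set $\mathcal X\subset\mathbb R^D$, it computes

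$$
\hat Q\in\operatorname*{arg\,min}_{Q\in\mathbb H}F(Q),\qquad
F(Q)=\sum_{x\in\mathcal X}\|Qx\|,\qquad
\mathbb H=\{Q\in\mathbb R^{D\times D}:Q=Q^T,\ \operatorname{tr}Q=1\}.
\tag{1}
$$

Theorem 1 of their paper states conditions on the inliers and outliers under which $\ker\hat Q$ is exactly the subspace $L^*$ containing the inliers. Our purpose is to give a short proof of that theorem.

### 1.1 Previous Work

Convex programs for subspace recovery with outliers were proposed earlier by McCoy and Tropp (2011) and Xu et al. (2012). Lerman and Maunu (2018) survey the area.

The proof of Zhang and Lerman (2014, §7.1) starts from a solution $\hat Q_0$ of an oracle problem, in which $Q$ is required to vanish on $L^*$. It linearizes the outlier terms of $F$ at $\hat Q_0$, setting aside the terms that are not differentiable there, and splits a perturbation of $\hat Q_0$ into blocks. The diagonal blocks are controlled through the first-order optimality condition for $\hat Q_0$. The off-diagonal block is controlled through an extreme point argument and a singular value decomposition. Later work on GMS, such as Huroyan and Lerman (2018), cites this theory, and we know of no other proof of the theorem.

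Lerman et al. (2015) analyze a tighter relaxation, REAPER, which takes the dimension of $L^*$ as an input. They show that its objective grows linearly away from the true projector and deduce stability to noise. In their setting the minimizer is an explicit matrix, whereas the minimizer of (1) generally depends on the outliers even when recovery is exact.

We borrow two ingredients.

- The block decomposition, and the device of moving the trace of one block onto a rank-one matrix, come from Zhang and Lerman. In our notation, $Q'-\hat Q_0$ is the direction in which they test the optimality of $\hat Q_0$. Versions of both inequalities in (7) also appear in their proof.
- Averaging a scalar inequality over directions to obtain a vector inequality goes back to Marcinkiewicz and Zygmund (1939). For related statements about null space properties, see Foucart and Gribonval (2010) and Lai and Liu (2011).

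### 1.2 This Work

To rule out a matrix $Q$ as a minimizer, it is enough to exhibit one feasible matrix of smaller cost. We use a matrix $Q'$ that depends linearly on $Q$, so that the triangle inequality compares the two costs. This removes the oracle solution from the estimates, and with it the linearization, the optimality condition and the non-differentiable case. Averaging then replaces the extreme point argument and the singular value decomposition. We obtain the following results.

1. We prove both assertions of the exact recovery theorem, under a weaker assumption (Theorem 1).
2. We show that this assumption is sharp in every dimension and codimension (Proposition 2).
3. We deduce linear error bounds for noisy data and for the regularized objective (Theorem 3).

### 1.3 Structure of This Paper

We state the results in §2, prove them in §3 and conclude in §4. The proof of the main theorem is entirely contained in §3.1.

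## 2. Exact and Near Subspace Recovery

We fix notation in §2.1 and state the recovery theorem in §2.2. Its sharpness and stability are the subjects of §2.3 and §2.4.

### 2.1 Problem Formulation

Let $1\le d<D$, let $L^*$ be a $d$-dimensional linear subspace of $\mathbb R^D$, and let $\mathcal X$ consist of $N$ points of $\mathbb R^D$, possibly with repetitions. The inliers are $\mathcal X_1=\mathcal X\cap L^*$ and the outliers are $\mathcal X_0=\mathcal X\setminus L^*$. We write $P$ for the orthogonal projector onto $L^*$ and put $R=I-P$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For any $D\times D$ matrix $M$, symmetric or not, let

$$
F_1(M)=\sum_{x\in\mathcal X_1}\|Mx\|,\qquad F_0(M)=\sum_{x\in\mathcal X_0}\|Mx\|,
$$

so that $F=F_0+F_1$. Recovery is governed by three statistics:

$$
m=\min_{\substack{Q\in\mathbb H\\ QR=0}}F_1(Q),\qquad
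a=\min_{\substack{v\in L^{*\perp}\\ \|v\|=1}}\sum_{x\in\mathcal X_0}|v^Tx|,\qquad
b=\max_{\substack{u\in L^*\\ \|u\|=1}}\sum_{x\in\mathcal X_0}|u^Tx|.
\tag{2}
$$

The first measures how well the inliers fill $L^*$. The other two measure the size of the outliers across and along $L^*$.

### 2.2 Exact Recovery

Conditions (6) and (7) of Zhang and Lerman (2014) read

$$
m>\sqrt2\,a\qquad\text{and}\qquad m>\sqrt2\,b.
\tag{3}
$$

Their condition (9) concerns the oracle problem:

$$
\text{every minimizer of $F$ over }\{Q\in\mathbb H:QP=0\}\text{ has rank }D-d.
\tag{4}
$$

Their theorem asserts that (3) implies $\ker\hat Q\supseteq L^*$ for every minimizer $\hat Q$, with equality if (4) also holds. Squaring and adding the inequalities in (3) gives

$$
m>\sqrt{a^2+b^2},
\tag{5}
$$

so their theorem is contained in the following one.

**Theorem 1.** *If (5) holds, then every minimizer $\hat Q$ of (1) satisfies $\ker\hat Q\supseteq L^*$. If (4) holds as well, then $\ker\hat Q=L^*$.*

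### 2.3 Sharpness of the Condition

For $a>0$, no weaker condition on $(m,a,b)$ guarantees the inclusion in Theorem 1.

**Proposition 2.** *Let $1\le d<D$, $a>0$, $b\ge0$ and $0<m\le\sqrt{a^2+b^2}$. There are a $d$-dimensional subspace $L^*\subset\mathbb R^D$ and a data set with statistics $(m,a,b)$ for which some minimizer of (1) does not vanish on $L^*$.*

Taking $a=b$ shows that the common constant $\sqrt2$ in (3) cannot be lowered.

### 2.4 Near Recovery under Noise and Regularization

Let $\mathbb H_+$ be the compact set of positive semidefinite matrices in $\mathbb H$. Nothing is lost by minimizing over $\mathbb H_+$ (compare Lemma 14 of Zhang and Lerman, 2014). Indeed, for $Q\in\mathbb H\setminus\mathbb H_+$, the matrix $S=(Q^2)^{1/2}$ satisfies $\|Sx\|=\|Qx\|$ and $\operatorname{tr}S>1$. Replacing $Q$ by $S/\operatorname{tr}S\in\mathbb H_+$ thus multiplies every $\|Qx\|$ by a factor smaller than one. In particular, (1) always has a minimizer.

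**Theorem 3.** *Assume (5). Let $\tilde F$ be a function with $|\tilde F-F|\le\eta$ on $\mathbb H_+$, and let $\tilde Q$ minimize $\tilde F$ over $\mathbb H_+$. Then*

$$
\|\tilde QP\|\le\frac{2\eta}{m-\sqrt{a^2+b^2}}.
$$

*If (4) holds as well, then the orthogonal projector $\tilde P$ onto the span of the bottom $d$ eigenvectors of $\tilde Q$ satisfies $\|\tilde P-P\|\le C\eta$, where $C$ depends only on $\mathcal X$ and $L^*$.*

There are two main examples.

- *Noise.* Move each point $x_i$ by at most $\epsilon_i$, and let $\tilde F$ be the objective of the new data. Since $\|Q\|\le1$ on $\mathbb H_+$, we may take $\eta=\sum_i\epsilon_i$.
- *Regularization.* Replace each term $t=\|Qx\|$ smaller than $\delta$ by $t^2/(2\delta)+\delta/2$. The term increases by $(\delta-t)^2/(2\delta)\le\delta/2$, so we may take $\eta=N\delta/2$.

Zhang and Lerman (2014, §§2.7, 2.8 and 6.4) prove square-root bounds in these two settings and report linear errors in experiments. Their bounds rest on a different hypothesis and also control the whole minimizer. Theorem 3 gives the linear rate for the subspace under the hypotheses of exact recovery.

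## 3. Proofs of Theorems

### 3.1 Proof of Theorem 1

By (5), $m>0$ and $\rho:=\sqrt{a^2+b^2}/m<1$. For a unit vector $u\in L^*$, the matrix $uu^T$ is admissible in the definition of $m$, and $\|uu^Tx\|=|u^Tx|$. Hence (2) gives, after scaling,

$$
\sum_{x\in\mathcal X_1}|u^Tx|\ge m\|u\|
\qquad\text{and}\qquad
\sum_{x\in\mathcal X_0}|u^Tx|\le b\|u\|
\qquad\text{for all }u\in L^*.
\tag{6}
$$

Fix $Q\in\mathbb H$ and put $A=PQP$ and $B=RQP$. Then

$$
|\operatorname{tr}A|\le\frac1m F_1(A)
\qquad\text{and}\qquad
F_0(B)\le\frac bm F_1(B).
\tag{7}
$$

The first inequality is trivial if $\operatorname{tr}A=0$, and otherwise it is the definition of $m$ applied to $A/\operatorname{tr}A$. For the second, apply (6) to $u=B^Tg\in L^*$ to get $\sum_{\mathcal X_0}|g^TBx|\le\frac bm\sum_{\mathcal X_1}|g^TBx|$ for every $g\in\mathbb R^D$. Then average over a standard Gaussian $g$, using $\mathbb E|g^Ty|=\sqrt{2/\pi}\,\|y\|$.

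Let $v\in L^{*\perp}$ be a unit vector attaining the minimum that defines $a$, and set

$$
Q'=RQR+(\operatorname{tr}A)\,vv^T=RQ-B+(\operatorname{tr}A)\,vv^T .
$$

The first expression shows that $Q'$ is symmetric, vanishes on $L^*$ and has trace $\operatorname{tr}(RQR)+\operatorname{tr}(PQP)=1$. The second expression, the triangle inequality and (7) give

$$
\begin{aligned}
F(Q')=F_0(Q')&\le F_0(Q)+F_0(B)+a\,|\operatorname{tr}A|\\
&\le F_0(Q)+\frac1m\sum_{x\in\mathcal X_1}\big(a\|Ax\|+b\|Bx\|\big)\\
&\le F_0(Q)+\rho\,F_1(Q).
\end{aligned}
\tag{8}
$$

The last step is the Cauchy–Schwarz inequality, since $\|Ax\|^2+\|Bx\|^2=\|Qx\|^2$ for $x\in L^*$.

If $Q$ minimizes (1), then $F_0(Q)+F_1(Q)\le F(Q')$, so (8) forces $F_1(Q)=0$. The inliers span $L^*$ by (6), and therefore $\ker Q\supseteq L^*$. It follows that $Q$ is also a minimizer of the problem in (4). If (4) holds, then $\dim\ker Q=d$, so $\ker Q=L^*$. $\blacksquare$

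### 3.2 Proof of Proposition 2

Let $e_1,\dots,e_D$ be the standard basis and let $L^*$ be the span of $e_1,\dots,e_d$. Take

$$
\mathcal X_1=\{me_1,\dots,me_d\},\qquad
\mathcal X_0=\{be_1+ae_{d+1}\}\cup\{ae_j:d+2\le j\le D\}.
$$

If $Q\in\mathbb H$ and $QR=0$, then $F_1(Q)\ge m\sum_{i\le d}Q_{ii}=m$, with equality at $e_1e_1^T$. The two sums over outliers in (2) equal $a\sum_{j>d}|v_j|$ and $b|u_1|$. The statistics of this data set are therefore $(m,a,b)$.

Every $Q\in\mathbb H$ that vanishes on $L^*$ satisfies

$$
F(Q)=a\sum_{j>d}\|Qe_j\|\ge a\sum_{j>d}Q_{jj}=a.
$$

On the other hand, the unit vector $w=(ae_1-be_{d+1})/\sqrt{a^2+b^2}$ is orthogonal to all the outliers, so

$$
F(ww^T)=\frac{ma}{\sqrt{a^2+b^2}}\le a.
$$

A minimizer exists by §2.4. If it does not vanish on $L^*$, we are done. If it does, then $ww^T$ is a minimizer too, and $ww^Te_1\ne0$. $\blacksquare$

### 3.3 Proof of Theorem 3

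Following the scheme of Lerman et al. (2015, §2.4), we combine a growth estimate with the closeness of the two objectives. Here the growth estimate is (8), which holds for every $Q\in\mathbb H$.

Let $F^*$ be the common minimum of $F$ over $\mathbb H$ and $\mathbb H_+$. The assumption on $\tilde F$ gives $F(\tilde Q)\le F^*+2\eta$, and (8) gives $F^*\le F(\tilde Q)-(1-\rho)F_1(\tilde Q)$. Thus $F_1(\tilde Q)\le2\eta/(1-\rho)$. For any unit vector $z$, applying (6) to $u=P\tilde Qz$ yields

$$
m\|P\tilde Qz\|\le\sum_{x\in\mathcal X_1}|z^T\tilde Qx|\le F_1(\tilde Q)\le\frac{2\eta}{1-\rho}.
$$

Since $\|\tilde QP\|=\|P\tilde Q\|$ and $m(1-\rho)=m-\sqrt{a^2+b^2}$, the first assertion follows.

Now assume (4), and let $\lambda(Q)$ be the $(d+1)$st smallest eigenvalue of $Q\in\mathbb H_+$. There are $\nu,\eta_0>0$, depending only on $\mathcal X$ and $L^*$, such that $\lambda(Q)\ge\nu$ whenever $Q\in\mathbb H_+$ and $F(Q)\le F^*+2\eta_0$. Otherwise, compactness of $\mathbb H_+$ and continuity of $F$ and $\lambda$ would produce a minimizer with $\lambda=0$. Its kernel would have dimension greater than $d$, contradicting Theorem 1.

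If $\eta\le\eta_0$, then $\lambda(\tilde Q)\ge\nu$, so $\|\tilde Qy\|\ge\nu\|(I-\tilde P)y\|$ for all $y\in\mathbb R^D$. Consequently,

$$
\|\tilde P-P\|=\|(I-\tilde P)P\|\le\frac{\|\tilde QP\|}{\nu}\le\frac{2\eta}{\nu\,(m-\sqrt{a^2+b^2})}.
$$

The equality holds because both sides are the sine of the largest principal angle between two $d$-dimensional subspaces. If $\eta>\eta_0$, then $\|\tilde P-P\|\le1\le\eta/\eta_0$. $\blacksquare$

## 4. Conclusion

Exact recovery by GMS follows from the single comparison (8). Passing from $Q$ to $Q'$ removes the entire cost of the inliers and adds at most a fraction $\rho<1$ of that cost to the outliers. The comparison also gives the sharp threshold in terms of $(m,a,b)$ and linear stability of the recovered subspace. The constant $C$ in Theorem 3 comes from compactness, and it would be useful to estimate it explicitly for random models of outliers.
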